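\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\WM{W_{2,\mathcal M}}
\DeclareMathOperator{\bary}{bar}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dive}{div}

\title{Mixture Wasserstein barycenters break the Kolmogorov barrier\\ for many-electron Coulomb densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we determine how well the electronic densities of a molecule with moving nuclei can be approximated from $n$ fixed references. The densities are those of the exact three-dimensional Schr\"odinger equation, for any number of electrons and any isolated energy level. We first prove that, once a fixed background of arbitrarily small mass is added, barycenters for the mixture Wasserstein distance converge like $\exp(-n^a)$. Any $a<1/(2p)$ is reached with nonnegative barycentric weights, $p$ being the number of parameters, and any $a<1/4$ with real weights. We then show that the best linear spaces converge at the exact rate $n^{-5/(2q)}$, where $q\le3$ is the dimension swept by the nuclear cusps, and that linearized optimal transport is also limited to an algebraic rate, already for the hydrogen molecule. These results rest on scale-invariant analytic estimates for the density at the nuclei, which we obtain from Lipschitz distortions of space.
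\end{abstract}

\section{Introduction}

A molecular simulation needs the electronic density for many positions of the nuclei, and each position costs a high-dimensional eigenvalue problem. One would like to compute a few references and to deduce all the other densities from them. Linear combinations are poorly suited to this task, because the density has a cusp at each nucleus and the cusps move. In particular, the width estimates for holomorphic parametric problems~\cite{CD,LZ} do not apply.

Dusson, Ehrlacher and Nouaime~\cite{DEN} proposed to write the densities as mixtures of simple atoms and to interpolate them with barycenters for a Wasserstein-type distance between mixtures. This distance was introduced for gaussian atoms in~\cite{CGT,DD}. Its barycenters are cheap to compute, but their accuracy on electronic densities was left open. The closest result that we know is due to Dalery, Dusson, Ehrlacher and Lozinski~\cite{DDEL}. Following the approach of~\cite{ELMV}, they compare linear and transport-based widths for one electron on the line with Dirac potentials. In that model the solutions are explicit finite mixtures. For a real molecule there is no formula, and a finite mixture is only an approximation. Moreover, the barycenter chooses its own matching between the atoms, and nothing forces this matching to follow the cusps.

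In this work, we treat the three-dimensional Coulomb problem with any number of electrons. Our contributions are the following.
\begin{enumerate}
\item We prove that mixture barycenters reach an accuracy $\varepsilon$ with a number of references, and a number of gaussian atoms, that are polynomial in $\log(1/\varepsilon)$ (Theorem~\ref{thm:main}). If real barycentric weights are allowed, the exponents do not depend on the numbers of electrons, nuclei or parameters. A fixed explicit background has to be added to the densities and subtracted afterwards. This cannot be avoided in general (Proposition~\ref{prop:node}).
\item We find the exact order of the linear Kolmogorov width. It is $n^{-5/2}$, $n^{-5/4}$ or $n^{-5/6}$ according as the cusps sweep curves, surfaces or volumes (Theorem~\ref{thm:linear}).
\item We prove that the width of the family of optimal transport maps also has an algebraic lower bound, unless these maps follow the nuclei exactly (Theorem~\ref{thm:tangent}). They do not follow the nuclei for $\mathrm H_2^+$ and $\mathrm H_2$. The mixture geometry is thus not only cheaper than the linearized Wasserstein geometry, but asymptotically more accurate.
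\item We prove that $|\partial^\alpha\rho|\le C^{|\alpha|}\alpha!\,r^{1-|\alpha|}$ for $\alpha\neq0$ at distance $r$ from the nuclei, with analytic dependence on their positions (Theorem~\ref{thm:reg}).
\end{enumerate}

Let us place the last point in the literature. The density is analytic away from the nuclei~\cite{FHHS04}. Jecko~\cite{Jecko} gave a second proof based on the distortions of Hunziker~\cite{Hunziker}, which we also use. Our additional observation is that only the Lipschitz constant of a distortion matters, and this constant is scale invariant. Fournais and S\o rensen~\cite{FS} obtained the power $r^{1-|\alpha|}$ with an unspecified constant for each $\alpha$, which is not enough for our rates. Analytic bounds are known for Hartree--Fock orbitals~\cite{MM}. Stretched-exponential convergence of gaussian expansions is known for hydrogen-type functions~\cite{Kutz,BCS}. For exact many-electron wavefunctions, the results we are aware of concern a fixed configuration and algebraic rates or finite smoothness~\cite{SY,Ehr,MY}. Aligning singularities before interpolating is a familiar idea in model reduction, see for instance~\cite{Welper}.

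The article is organized as follows. Section~\ref{sec:prelim} introduces the barycenters and the densities. Section~\ref{sec:reg} contains the regularity estimates. We prove the approximation theorem in Section~\ref{sec:mix}, and the results on widths in Section~\ref{sec:widths}.

\section{Preliminaries on mixture barycenters and electronic densities}\label{sec:prelim}

\subsection{Mixture distance and barycenters}

We identify measures on $\R^3$ with their densities. We denote by $g_{z,\sigma}$ the gaussian with mean $z$ and covariance $\sigma^2I$, and set $G_\sigma=g_{0,\sigma}$. The distance of~\cite{CGT,DD,DEN} between two finite gaussian mixtures $\mu=\sum_i\lambda_ig_i$ and $\mu'=\sum_j\lambda'_jg'_j$ is given by
\begin{equation}\label{eq:WM}
\WM^2(\mu,\mu')=\min_{w\in\Pi(\lambda,\lambda')}\sum_{i,j}w_{ij}W_2^2(g_i,g'_j),
\end{equation}
where $\Pi(\lambda,\lambda')$ is the set of nonnegative matrices with marginals $\lambda$ and $\lambda'$. For $t$ in the probability simplex $\mathcal L_n$, a barycenter of $\mu_1,\dots,\mu_n$ is a minimizer of $\sum_at_a\WM^2(\mu,\mu_a)$ among all finite gaussian mixtures $\mu$.

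We represent the gaussian with mean $z$ and covariance $\Sigma$ by the point $P=(z,\Sigma^{1/2})$. If one of two gaussians is isotropic, their covariances commute, and their $W_2$ distance is the euclidean distance $|P-P'|$.

\begin{definition}[Aligned mixtures]
Mixtures $\mu_a=\sum_{i=1}^K\lambda_i\,g_{z_i^a,\sigma_i}$, $1\le a\le n$, with common weights $\lambda_i>0$ and widths $\sigma_i$, are aligned if, for each pair of them, the diagonal plan is the only minimizer in~\eqref{eq:WM}.
\end{definition}

\begin{lemma}\label{lem:bar}
For $t\in\mathcal L_n$, aligned mixtures have a unique barycenter, namely
\begin{equation}\label{eq:bar}
\bary_t(\mu_1,\dots,\mu_n)=\sum_i\lambda_i\,g_{z_i,\sigma_i},\qquad z_i=\sum_at_az_i^a .
\end{equation}
\end{lemma}

\begin{proof}
Given a mixture $\mu$, glue optimal plans from $\mu$ to each $\mu_a$. This yields random atoms $P,P^1,\dots,P^n$ such that
\[
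\sum_at_a\WM^2(\mu,\mu_a)=\mathbb E\Big|P-\sum_at_aP^a\Big|^2+\frac12\sum_{a,a'}t_at_{a'}\,\mathbb E|P^a-P^{a'}|^2\ge\frac12\sum_{a,a'}t_at_{a'}\WM^2(\mu_a,\mu_{a'}).
\]
The diagonal plans show that~\eqref{eq:bar} attains this bound. Conversely, equality forces all the $P^a$ with $t_a>0$ to carry the same label $i$, and $P=\sum_at_aP^a$.
\end{proof}

Formula~\eqref{eq:bar} still defines a probability density for real weights with $\sum_at_a=1$. We then speak of an extended barycenter. Weights of both signs are also used in~\cite{DDEL}. References with $t_a=0$ play no role, so we use the notation $\bary_t$ whenever the references with $t_a\ne0$ are aligned.

\subsection{Parametrized electronic densities}

Consider $N$ electrons and $M$ nuclei with charges $Z_k>0$ and positions $R=(R_1,\dots,R_M)$. The Hamiltonian is
\[
H_R=-\frac12\sum_{i=1}^N\Delta_{x_i}+V_R,\qquad V_R=-\sum_{i,k}\frac{Z_k}{|x_i-R_k|}+\sum_{i<j}\frac1{|x_i-x_j|},
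\]
acting on $\bigwedge^NL^2(\R^3;\C^2)$. The positions depend on a parameter $\theta\in\Theta=[0,1]^p$. The following assumption is in force throughout.

\begin{assumption}\label{as}
The map $\theta\mapsto R(\theta)$ is real analytic near $\Theta$, and the nuclei are pairwise distinct. The function $E$ is continuous on $\Theta$, and $E(\theta)$ is an isolated eigenvalue of $H_{R(\theta)}$ of constant finite multiplicity $\nu$.
\end{assumption}

Given an orthonormal basis $\psi_1,\dots,\psi_\nu$ of the eigenspace, the normalized density is
\[
\rho_\theta(x)=\frac1\nu\sum_{l=1}^\nu\int|\psi_l(x,x_2,\dots,x_N)|^2\,dx_2\cdots dx_N,
\]
where $|\cdot|^2$ includes the sum over spins. We set $d_\theta(x)=\min_k|x-R_k(\theta)|$. Constants $c,C>0$ may change from line to line. They may depend on the molecule and on the parametrization, but not on $\theta$ or on the accuracy.

\section{Analytic regularity of densities with moving nuclei}\label{sec:reg}

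By compactness, it is enough to work near one configuration $R^0=R(\theta_0)$. Let $\mathcal C$ be a small circle separating $E(\theta_0)$ from the rest of the spectrum. Hardy's inequality gives
\begin{equation}\label{eq:cont}
\|H_R-H_{R'}\|_{H^1\to H^{-1}}\le C|R-R'|.
\end{equation}
Hence, for real $R$ near $R^0$, the spectral projector $\Pi_R$ associated with $\mathcal C$ is continuous and has rank $\nu$. We denote its normalized density by $\rho^R$, so that $\rho_\theta=\rho^{R(\theta)}$ for $\theta\in\Theta$ near $\theta_0$. We fix a small power of two $r_0$ such that, for all $\theta$, the nuclei are $100r_0$ apart and lie in $B(0,1/(100r_0))$.

\subsection{Decay and cusp}

The next lemma is known for a fixed configuration~\cite{FHHS07}. We recall the argument because we need uniform constants.

\begin{lemma}\label{lem:cusp}
Uniformly for real $R$ near $R^0$, the density $\rho^R$ is Lipschitz, $\rho^R(x)\le Ce^{-c|x|}$, and there are bounded vectors $v_k^R$ such that
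\begin{equation}\label{eq:cusp}
\rho^R(R_k+y)=\rho^R(R_k)\,(1-2Z_k|y|)+v_k^R\cdot y+O(|y|^{3/2}),\qquad|y|\le4r_0 .
\end{equation}
\end{lemma}

\begin{proof}
Write $X=(x_1,\dots,x_N)$ and $\langle X\rangle=(1+|X|^2)^{1/2}$. Conjugation by $e^{c\langle X\rangle}$ changes $H_R$ by $O(c)$ as an operator from $H^1$ to $H^{-1}$. For small $c$, the argument of Combes and Thomas~\cite{CT} thus shows that $e^{c\langle X\rangle}\Pi_Re^{-c\langle X\rangle}$ is uniformly bounded and that $e^{c\langle X\rangle}\Pi_{R^0}$ is bounded. Since $\Pi_R$ maps the range of $\Pi_{R^0}$ almost isometrically onto its own range, every normalized eigenfunction in the latter satisfies $\|e^{c\langle X\rangle}\psi\|_{L^2}\le C$.

Let $\zeta$ be smooth, with $\zeta(r)=r$ for $r\le1$ and $\zeta$ constant for $r\ge2$. Set
\[
S=-\sum_{i,k}Z_k\zeta(|x_i-R_k|)+\frac12\sum_{i<j}\zeta(|x_i-x_j|).
\]
The functions $S$, $\nabla S$ and $\frac12\Delta S-V_R$ are uniformly bounded. Therefore $\phi=e^{-S}\psi$ solves an equation $\Delta\phi+2\nabla S\cdot\nabla\phi+U\phi=0$ with bounded coefficients. Interior $W^{2,6N}$ estimates give $\|\phi\|_{C^{1,1/2}(B(X,1))}\le Ce^{-c|X|}$.

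Write $\rho^R(x)=\exp(-2\sum_kZ_k\zeta(|x-R_k|))\,\tilde\rho(x)$. In the integral defining $\tilde\rho$, the variable $x$ appears only in $|\phi|^2$ and in the factors $e^{\zeta(|x-x_j|)}$. The gradients of $\zeta(|\cdot|)$ at $y$ and $y'$ differ by at most $C|y-y'|^{1/2}(1+|y|^{-1/2})$, and $|y|^{-1/2}$ is locally integrable. Hence $\|\tilde\rho\|_{C^{1,1/2}(B(x,1))}\le Ce^{-c|x|}$, which implies all the claims.
\end{proof}

\subsection{Lipschitz distortions}

\begin{lemma}\label{lem:dist}
There exist $\delta,C>0$ with the following property. Let $x_0$ be at distance $r>0$ from $\{R^0_1,\dots,R^0_M\}$, and consider either of the functions
\begin{align*}
u(R,\xi)&=\rho^R(x_0+R_k-R_k^0+r\xi)&&\text{if }r=|x_0-R_k^0|\le2r_0,\\
u(R,\xi)&=\rho^R(x_0+r\xi)&&\text{if }r\ge r_0/2 .
\end{align*}
Then $u$ extends holomorphically to $\{|R-R^0|+|\xi|<\delta\}$, where $|u|\le Cr^{-3}$.
\end{lemma}

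\begin{proof}
Let $\chi$ be smooth, equal to $1$ on $B(0,1/4)$ and supported in $B(0,1/2)$. Let $\chi_l$ be fixed smooth cutoffs with disjoint supports, equal to $1$ near $R_l^0$. In the first case we take $\chi_l=1$ on $B(R_l^0,4r_0)$. In the second case we take $\chi_l$ supported in $B(R_l^0,r_0/4)$. For $z=(R-R^0,\xi)$, set
\[
F_z(x)=x+\sum_l\chi_l(x)(R_l-R_l^0)+r\,\chi\Big(\frac{x-x_0}r\Big)\xi .
\]
Then $F_z(R_l^0)=R_l$, and $F_z-\mathrm{Id}$ has Lipschitz constant at most $C|z|$, \emph{independently of $x_0$ and $r$}.

For small real $z$, the map $U_z\psi=\psi(F_z(x_1),\dots,F_z(x_N))$ preserves antisymmetry and $H^1$. It turns the scalar product into the one with weight $J_z=\prod_i\det DF_z(x_i)$. It turns the form of $H_R$ into
\[
\int J_z\Big[\frac12\sum_i\big(DF_z(x_i)^{-T}\nabla_i\psi\big)\cdot\big(DF_z(x_i)^{-T}\nabla_i\overline{\psi'}\big)+V_R\big(F_z(x_1),\dots,F_z(x_N)\big)\,\psi\cdot\overline{\psi'}\Big].
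\]
Let $A_z:H^1\to H^{-1}$ be the associated operator. Each Coulomb denominator has the form $|F_z(x)-F_z(y)|$, where $y$ is an electron or a point $R_l^0$. It extends holomorphically in $z$ as
\[
\big((F_z(x)-F_z(y))\cdot(F_z(x)-F_z(y))\big)^{1/2}=|x-y|\,(1+O(|z|)).
\]
No second derivative of $F_z$ appears in the form. By Hardy's inequality, $A_z$ and $J_z$ are therefore holomorphic on a fixed complex ball, with $\|A_z-A_0\|+\|J_z-1\|_\infty\le C|z|$. By a Neumann series,
\[
\widetilde\Pi_z=\frac1{2\pi i}\oint_{\mathcal C}(\lambda J_z-A_z)^{-1}J_z\,d\lambda
\]
is holomorphic and uniformly bounded on $L^2$, for $z$ in a smaller fixed ball.

For real $z$ we have $\widetilde\Pi_z=U_z\Pi_RU_z^{-1}$. By analytic continuation, $\widetilde\Pi_z$ is a projector for all $z$, and so has constant rank $\nu$. It is thus bounded and holomorphic in the trace class. Taking the one-body density is a bounded linear map from the trace class to $L^1(\R^3)$. For real $z$, it sends $\widetilde\Pi_z/\nu$ to $(\rho^R\circ F_z)\det DF_z$. Hence $z\mapsto\Psi_z=\rho^R\circ F_z$ has a uniformly bounded holomorphic extension with values in $L^1$.

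On $B=B(x_0,r/4)$ the map $F_z$ is a translation, so that $\nabla_\xi\Psi_z=r\nabla_x\Psi_z$ in the sense of distributions on $B$. This identity extends to complex $z$. On a smaller ball, Cauchy's estimates in $\xi$ give $r^{|\alpha|}\|\partial_x^\alpha\Psi_z\|_{L^1(B)}\le C$ for $|\alpha|\le4$. By the rescaled embedding $W^{4,1}\subset C^0$, the function $u=\Psi_z(x_0)$ is holomorphic and bounded by $Cr^{-3}$.
\end{proof}

\subsection{Scale-invariant estimates}

We now remove the factor $r^{-3}$ by comparing consecutive scales.

\begin{theorem}\label{thm:reg}
The functions $\theta\mapsto\rho_\theta(R_k(\theta))$ are real analytic. For all multi-indices $\alpha,\beta$ and all $\theta\in\Theta$,
\begin{align}
\big|\partial_\theta^\beta\partial_y^\alpha\big[\rho_\theta(R_k(\theta)+y)-\rho_\theta(R_k(\theta))\big]\big|&\le C^{1+|\alpha|+|\beta|}\alpha!\,\beta!\;|y|^{1-|\alpha|}&&\text{if }0<|y|\le2r_0,\label{eq:in}\\
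\big|\partial_\theta^\beta\partial_x^\alpha\rho_\theta(x)\big|&\le C^{1+|\alpha|+|\beta|}\alpha!\,\beta!\;d_\theta(x)^{-|\alpha|}e^{-c|x|}&&\text{if }d_\theta(x)\ge r_0.\label{eq:out}
\end{align}
In particular,
\begin{equation}\label{eq:global}
|\partial^\alpha\rho_\theta|\le C^{|\alpha|}\alpha!\;d_\theta^{\,1-|\alpha|}\qquad\text{for }|\alpha|\ge1 .
\end{equation}
\end{theorem}

\begin{proof}
We use the two-constants theorem in the following form. Let $u$ be holomorphic on a complex ball with real center, with $|u|\le A$ everywhere and $|u|\le a\le A$ at real points. Then, for each $\epsilon\in(0,1)$, we have $|u|\le a^{1-\epsilon}A^\epsilon$ on a concentric ball whose radius does not depend on $u$, $a$ or $A$. To see this at a point $x+iy$, restrict $u$ to the line $x+\C y$ and use the harmonic measure of the diameter in a half-disc.

Fix a unit vector $e$. For $r\le2r_0$, let
\[
u_r(R,\xi)=\rho^R(R_k+r(e+\xi)),\qquad D_r=(u_r-u_{r/2})/r .
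\]
By~\eqref{eq:cusp}, $D_r-D_{r/2}=O(r^{1/2})$ at real points. By Lemma~\ref{lem:dist}, it is $O(r^{-4})$ on a fixed complex ball. Taking $\epsilon=1/18$, we find that it is $O(r^{1/4})$ on a smaller fixed ball. Since $D_r$ is bounded for $r\in[r_0,2r_0]$, summation over dyadic scales gives $|D_r|\le C$ on this ball for all $r$.

A second summation shows that $u_{2^{-j}r}$ converges as $j\to\infty$ to a holomorphic function, within $Cr$ of $u_r$. This limit equals $\rho^R(R_k)$ at real points. We substitute $R=R(\theta)$ and apply Cauchy's estimates to obtain the first claim and~\eqref{eq:in}.

The second function of Lemma~\ref{lem:dist} is bounded on a complex ball and is $O(e^{-c|x_0|})$ at real points. The two-constants theorem and Cauchy's estimates give~\eqref{eq:out}.
\end{proof}

\section{Approximation by mixture Wasserstein barycenters}\label{sec:mix}

\subsection{Convergence rates}

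Let $b$ be the probability density proportional to $(1+|x|^2)^{-4}$. We fix any $\eta\in(0,1)$ and set
\begin{equation}\label{eq:f}
f_\theta=(1-\eta)\rho_\theta+\eta b .
\end{equation}
An approximation $\mu$ of $f_\theta$ gives the approximation $(\mu-\eta b)/(1-\eta)$ of $\rho_\theta$, with the same error up to the factor $1/(1-\eta)$. We measure errors in the norm
\[
\|u\|_*=\|(1+|x|)^4u\|_{L^2(\R^3)} .
\]
It controls the $L^1$ and $L^2$ norms. It also controls $W_2^2(f,f')\le2\int|x|^2|f-f'|$.

\begin{theorem}\label{thm:main}
For every $s>1$ there is a constant $C$ with the following property. For every integer $L\ge1$, there exist mixtures $\mu_1,\dots,\mu_n$, each made of at most $CL^{4s}$ isotropic gaussians, and weights $t(\theta)$ summing to one, such that the references with $t_a(\theta)\neq0$ are aligned and
\[
\sup_{\theta\in\Theta}\big\|f_\theta-\bary_{t(\theta)}(\mu_1,\dots,\mu_n)\big\|_*\le Ce^{-L}.
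\]
This can be achieved in each of the following three ways.
\begin{itemize}
\item[(i)] (Barycenters.) We have $n\le CL^{2sp}$, and the weights are nonnegative, explicit and piecewise polynomial in $\theta$.
\item[(ii)] (Interpolation of snapshots.) We have $n\le CL^{2sp}$, each $\mu_a$ is within $Ce^{-L}$ of a density $f_{\theta_a}$, and the weights are piecewise Lagrange polynomials.
\item[(iii)] (Extended barycenters.) We have $n\le CL^{4s}$, and the weights are real, with $\sum_a|t_a|\le CL^{5s}$.
\end{itemize}
\end{theorem}

The error is therefore $O(\exp(-n^a))$, for every $a<1/(2p)$ in cases (i) and (ii), and for every $a<1/4$ in case (iii). We do not claim that these exponents are optimal. Cases (i) and (ii) cannot be combined. Indeed, the mean of a barycenter is the average of the means. If one atom moves along a circle, nonnegative weights on $n$ snapshots thus leave an error of at least $cn^{-2}$.

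The barycenter~\eqref{eq:bar} moves the atoms but never changes their weights. We first represent $f_\theta$ by positive mixtures whose weights do not depend on $\theta$. We then prove that the optimal matching respects the labels of the atoms.

\subsection{Mixtures with fixed weights}

We call a family of smooth functions \emph{uniformly Gevrey} if $|\partial^\alpha u|\le A^{|\alpha|+1}|\alpha|!^s$ for all $\alpha$, with one constant $A$. Since $s>1$, there are cutoffs of this kind. We use two standard facts.

First, uniform Gevrey bounds are preserved by products, reciprocals of functions bounded below, compositions, and time-one flows of compactly supported vector fields with parameters~\cite{Rodino,Komatsu}. For a composition, the bound at order $m$ is linear in the outer function and involves only derivatives of order at most $m$. The uniformity can be seen from the inequality $j!^s\le j!\,m^{(s-1)(j-1)}$ for $1\le j\le m$: after a dilation by $m^{s-1}$, the bound at order $m$ is given by Cauchy's method of majorants.

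Second, let $U$ be open and connected, and consider a uniformly Gevrey family of functions with zero integral, supported in a fixed compact subset of $U$. These functions are the divergences of uniformly Gevrey vector fields supported in a fixed compact subset of $U$. As in~\cite{Moser}, a partition of unity and fixed bumps in the overlaps reduce the problem to a cube, where one integrates in one variable at a time. The construction is linear, so that it also preserves bounds in the parameters.

\begin{proposition}\label{prop:rep}
There exist $\tau_0,c_1,c_2,C>0$ such that the following holds for all large $L$, with
\[
\sigma=c_1L^{1/2-s},\qquad h=c_2L^{-s}.
\]
For each $\theta_0\in\Theta$ there are mixtures
\[
\mu^\theta=\sum_{i=1}^K\lambda_i\,g_{z_i(\theta),\,\sigma r_i},\qquad z_i(\theta)=R_{k(i)}(\theta)+r_i\Phi_i(\theta),
\]
defined for $\theta\in\Theta$ with $|\theta-\theta_0|_\infty\le\tau_0$, where $k(i)\in\{0,\dots,M\}$ and $R_0:=0$, such that:
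\begin{itemize}
\item[(a)] $K\le CL^{1+3s}$ and $\|f_\theta-\mu^\theta\|_*\le Ce^{-L}$;
\item[(b)] $C^{-1}2^{-L}\le r_i\le C2^L$, and the maps $\Phi_i$ are Gevrey, uniformly in $i$, $L$ and $\theta_0$;
\item[(c)] the points $P_i=(z_i(\theta_0),\sigma r_iI)$ satisfy $|P_i-P_j|\ge h\max(r_i,r_j)$ for $i\ne j$, and $|P_i-P_j|\ge\sigma/2$ for $k(i)\ne k(j)$. Moreover $|P_i|\le C$ for $k(i)\ne0$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: cells.} We use three kinds of cells $Q$. Each has a center $c_Q(\theta)$, a scale $r_Q$ and a reference mass $m_Q$:
\[
\begin{array}{llll}
\text{inner cells }(k,j),\ 1\le k\le M,\ j\ge0:&c_Q=R_k(\theta),&r_Q=2^{-j}r_0,&m_Q=r_Q^3;\\
\text{outer cells }(0,j),\ j\ge0:&c_Q=0,&r_Q=2^j/r_0,&m_Q=r_Q^{-5};\\
\text{one central cell}:&c_Q=0,&r_Q=1,&m_Q=1.
\end{array}
\]
They form a tree. The parent of $(k,j)$ is $(k,j-1)$ if $j\geq1$, and the central cell if $j=0$. Set
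\[
(S_Qu)(x)=m_Qr_Q^{-3}\,u\big((x-c_Q(\theta))/r_Q\big).
\]
For $Q=(k,j)$, the operator norm of $S_Q$ with respect to $\|\cdot\|_*$ is at most $C2^{-3j/2}\le Ce^{-j}$.

Let $\chi$ be a radial nonincreasing Gevrey cutoff, equal to $1$ on $B(0,1)$ and to $0$ outside $B(0,2)$. For an inner or outer cell, let $\chi_Q(x)=\chi(y)-\chi(2y)$ with $y=(x-c_Q)/r_Q$, and let $U_Q=\{1/4<|y|<4\}$. For the central cell, let
\[
\chi_Q(x)=\chi(2r_0x)-\sum_{k=1}^M\chi\big((x-R_k(\theta))/r_0\big),\qquad U_Q=B(0,2/r_0).
\]
The $\chi_Q$ are nonnegative and sum to one away from the nuclei. In the local variable $y$, each is supported in a fixed compact subset of $U_Q$.

Fix Gevrey bumps $0\le\omega_Q\le1$ equal to $1$ on $U_Q$. We use one bump for the central cell and a second one, supported in $\{1/8<|y|<8\}$, for all the other cells. Let $\tilde\omega_Q$ be the product of $G_\sigma*\omega_Q$ with a fixed cutoff equal to $1$ near the support of $\omega_Q$. For noncentral cells we take this cutoff supported in $\{1/16<|y|<16\}$. The $\tilde\omega_Q$ are Gevrey uniformly in $\sigma\le1$, and
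\begin{equation}\label{eq:omega}
\|\tilde\omega_Q-G_\sigma*\omega_Q\|_*\le Ce^{-c/\sigma^2}\le Ce^{-L}.
\end{equation}
By bounded overlap, $\sum_QS_Q\tilde\omega_Q\le Cb$. We can thus fix $\kappa>0$ such that $\tilde f_\theta=f_\theta-\kappa\sum_QS_Q\tilde\omega_Q$ is nonnegative. Define $v_Q^\theta\ge0$ by $S_Qv_Q^\theta=\chi_Q\tilde f_\theta$. Then
\begin{equation}\label{eq:dec}
f_\theta=\sum_QS_Q\big(\kappa\tilde\omega_Q+v_Q^\theta\big).
\end{equation}
The functions $(\theta,y)\mapsto v_Q^\theta(y)$ are Gevrey, uniformly in $Q$ and $\sigma$. For the contribution of $\rho_\theta$, this is Theorem~\ref{thm:reg}. For that of $b$ in the outer cells, note that $r^8b(ry)$ is proportional to $(r^{-2}+|y|^2)^{-4}$. Finally, the support of $\chi_Q$ meets a bounded number of bumps, and their scales are at least $cr_Q$.

\emph{Step 2: constant masses.} Let $\delta_Q(\theta)=m_Q\int(v_Q^\theta-v_Q^{\theta_0})$. By~\eqref{eq:dec}, $\sum_Q\delta_Q=0$. For a noncentral cell, let $\Delta_Q$ be the sum of $\delta_{Q'}$ over $Q$ and its descendants. The masses $m_{Q'}$ decrease geometrically along each branch, so that the functions $\Delta_Q/m_Q$ are uniformly Gevrey. They vanish at $\theta_0$.

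Let $\pi$ be a Gevrey bump of integral one supported in $\{0.9<|y|<1.1\}$. In~\eqref{eq:dec}, subtract $(\Delta_Q/m_Q)S_Q\pi$ from the term of each noncentral cell $Q$, and add it to the term of its parent. We keep the notation $v_Q^\theta$ for the modified functions. They still satisfy~\eqref{eq:dec}, are uniformly Gevrey, and are supported in fixed compact subsets of $U_Q$. Now $\int v_Q^\theta$ does not depend on $\theta$. Since $v_Q^{\theta_0}$ is unchanged, $v_Q^\theta\ge-C\tau_0$.

\emph{Step 3: positive deconvolution.} We use a truncated inverse heat flow, an idea which appears at finite order in~\cite{KRV}. Let
\[
D=\sum_{j=0}^{L-1}\frac{(-\sigma^2\Delta/2)^j}{j!}.
\]
For $v=v_Q^\theta$, the inequality $(|\alpha|+2j)!\le2^{|\alpha|+2j}|\alpha|!\,(2j)!$ gives
\[
\frac{(\sigma^2/2)^j}{j!}\,|\partial^\alpha\Delta^jv|\le C^{|\alpha|+1}|\alpha|!^s\,\big(C_1\sigma^2j^{2s-1}\big)^j .
\]
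Choose $c_1$ with $C_1c_1^2\le e^{-1}$, so that the last factor is at most $e^{-j}$ for $j\le L$. Then $Dv$ is uniformly Gevrey and $\|Dv-v\|_\infty\le C\sigma^2$. The operator $D$ preserves integrals and does not enlarge supports. Moreover,
\[
G_\sigma*Dv-v=\frac{(-1)^{L-1}}{(L-1)!}\int_0^{\sigma^2/2}t^{L-1}e^{t\Delta}\Delta^Lv\,dt,
\]
whose norm $\|\cdot\|_*$ is at most $Ce^{-L}$.

Set $w_Q^\theta=\kappa\omega_Q+Dv_Q^\theta$. For $\tau_0$ small and $L$ large, $w_Q^\theta\ge\kappa/2$ on $U_Q$, while $w_Q^\theta=\kappa\omega_Q\geq0$ elsewhere. From now on we keep only the central cell and the cells with $j\le L$. By~\eqref{eq:omega}, \eqref{eq:dec} and the bound on $S_Q$,
\begin{equation}\label{eq:conv}
\Big\|f_\theta-\sum_QS_Q(G_\sigma*w_Q^\theta)\Big\|_*\le Ce^{-L}.
\end{equation}

\emph{Step 4: from weights to positions.} The difference $w_Q^\theta-w_Q^{\theta_0}$ has zero integral and compact support in $U_Q$. Write it as $-\dive Y_Q^\theta$, with $Y_Q^\theta$ uniformly Gevrey and compactly supported in $U_Q$. Following Moser~\cite{Moser}, let $\Phi_Q^\theta$ be the time-one flow of
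\[
\frac{Y_Q^\theta}{(1-t)w_Q^{\theta_0}+tw_Q^\theta},\qquad0\le t\le1 .
\]
The denominator is at least $\kappa/2$ on $U_Q$, so that $\Phi_Q^\theta(y)-y$ is uniformly Gevrey in $(\theta,y)$. By the continuity equation, $\Phi_Q^\theta$ pushes $w_Q^{\theta_0}$ forward to $w_Q^\theta$. Therefore
\[
G_\sigma*w_Q^\theta=\int\Psi(y)\,dy,\qquad\Psi(y)=w_Q^{\theta_0}(y)\;g_{\Phi_Q^\theta(y),\,\sigma}.
\]

\emph{Step 5: quadrature.} For bounded $z$ and $|\alpha|\le L$, the usual bound on Hermite functions and the inequality $L^j\le e^Lj!$ give
\[
\|\partial_z^\alpha g_{z,\sigma}\|_*\le C\sigma^{-3/2}(C/\sigma)^{|\alpha|}|\alpha|!^{1/2}\le C^L|\alpha|!^s .
\]
Hence $\|\partial^\alpha\Psi\|_*\le(CL^s)^L$ for $|\alpha|=L$. Since $\Psi$ has compact support, Poisson's summation formula and $L$ integrations by parts yield
\[
\Big\|\int\Psi-h^3\sum_{y\in h\mathbb Z^3}\Psi(y)\Big\|_*\le C(ChL^s)^L\le Ce^{-L},
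\]
provided $c_2$ is small.

We index the atoms by the pairs $i=(Q,y)$ with $y\in h\mathbb Z^3$ and $w_Q^{\theta_0}(y)>0$. We set $r_i=r_Q$ and $\Phi_i(\theta)=\Phi_Q^\theta(y)$. We set $k(i)=k$ if $Q=(k,j)$, and $k(i)=0$ for the central cell. The weights $m_Qh^3w_Q^{\theta_0}(y)$ do not depend on $\theta$. By~\eqref{eq:conv} and the last estimate, their sum is $1+O(e^{-L})$. We normalize them to obtain the $\lambda_i$. There are $O(L)$ cells with $O(h^{-3})$ atoms each, which proves (a) and (b).

It remains to check (c). Two atoms of one cell are at least $hr_Q$ apart. All scales are powers of two, so that atoms with different scales are at least $\frac\sigma2\max(r_i,r_j)$ apart, and $\sigma/2\ge h$ for large $L$. This covers the case $k(i)=0\ne k(j)$, where $r_i\ge1>r_j$. Atoms attached to different nuclei are at least $r_0$ apart, and $r_0\ge\sigma$ for large $L$. The last bound in (c) is clear.
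\end{proof}

\subsection{Optimality of the matching}

With the notation of Proposition~\ref{prop:rep}, we call a mixture \emph{admissible} if it is obtained from $\mu^{\theta_0}$ by moving the center of each atom $i$ by
\[
e_{k(i)}+r_iu_i,\qquad\text{where }e_0=0\text{ and }|e_k|,\,|u_i|\le\epsilon_0\sigma^2 .
\]
The translations $e_k$ can be exponentially larger than the distances between the atoms that resolve a cusp. Matching each atom with its nearest neighbor would therefore be wrong, and the next proof relies on a cancellation instead.

\begin{lemma}\label{lem:match}
There is $\epsilon_0>0$, independent of $L$ and $\theta_0$, such that for large $L$ any family of admissible mixtures is aligned.
\end{lemma}

\begin{proof}
For large $L$ we have $\sigma^2\le h$. By (c), an admissible displacement changes each distance $|P_i-P_j|$ by a factor $1+O(\epsilon_0)$. Let $P_i'$ and $P_i''$ be the atoms of two admissible mixtures. Write $P_j'-P_j''=e_{k(j)}+r_ju_j$, with $|e_k|,|u_j|\le2\epsilon_0\sigma^2$. A plan $w\in\Pi(\lambda,\lambda)$ has equal marginals, so that $\sum w_{ij}\,e_{k(j)}\cdot P_j'=\sum w_{ij}\,e_{k(i)}\cdot P_i'$. Its cost therefore exceeds that of the diagonal plan by
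\[
\sum_{i\ne j}w_{ij}\Big[|P_i'-P_j'|^2+2r_ju_j\cdot(P_i'-P_j')+2(e_{k(j)}-e_{k(i)})\cdot P_i'\Big].
\]
By (c), the second term in the bracket is at most $C\epsilon_0|P_i'-P_j'|^2$ in absolute value. The third term vanishes unless $k(i)\ne k(j)$. In that case one of the two points is bounded and $|P_i'-P_j'|\ge\sigma/4$, so that
\[
|P_i'|\le C+|P_i'-P_j'|\le C\sigma^{-2}|P_i'-P_j'|^2 .
\]
The third term thus obeys the same bound as the second. For small $\epsilon_0$ every bracket is positive.
\end{proof}

\subsection{Choice of the references}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $L$ is large.

(i) Divide $\Theta$ into equal cubes of half-side $\tau\in[\epsilon_1\sigma^2/2,\epsilon_1\sigma^2]$, where $\epsilon_1$ is a small constant. There are $O(L^{(2s-1)p})$ cubes. Each has its own references, which receive weight zero outside it. Fix a cube, with center $\theta_0$, apply Proposition~\ref{prop:rep}, and write $\theta=\theta_0+\tau\xi$ with $\xi\in[-1,1]^p$.

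For a function $u$ of $\theta$, let $u_\beta=\tau^{|\beta|}\partial^\beta u(\theta_0)/\beta!$. If $u$ is one of the $R_k$ or $\Phi_i$, the Gevrey bounds and the inequality $\tau L^{s-1}\le C/L$ give
\begin{equation}\label{eq:taylor}
|u_\beta|\le C\tau\,(C/L)^{|\beta|-1}\quad(1\le|\beta|<L),\qquad\Big|u(\theta)-\sum_{|\beta|<L}u_\beta\xi^\beta\Big|\le(C/L)^L .
\end{equation}
For $1\le|\beta|<L$, let $\pi_\beta$ be proportional to $2^{-|\beta|}$, with $\sum_\beta\pi_\beta=1$. Then $\pi_\beta\ge2^{-p-|\beta|}$. We attach two references to each $\beta$, with centers and barycentric weights
\[
z_i^{\beta,\pm}=z_i(\theta_0)\pm\frac{(z_i)_\beta}{\pi_\beta},\qquad t_{\beta,\pm}(\theta)=\pi_\beta\,\frac{1\pm\xi^\beta}2 .
\]
This makes at most $2L^p$ references per cube. The weights are nonnegative and sum to one. By~\eqref{eq:taylor}, the references are admissible if $\epsilon_1$ is small.

By Lemmas~\ref{lem:match} and~\ref{lem:bar}, the barycenter is unique, and its centers are the Taylor polynomials $\sum_{|\beta|<L}(z_i)_\beta\xi^\beta$. By (b) and~\eqref{eq:taylor}, these are within $(C/L)^L$ of $z_i(\theta)$. All widths lie between $C^{-L}$ and $C^L$, and all centers are bounded by $C^L$. Each atom is thus a $C^L$-Lipschitz function of its center for $\|\cdot\|_*$. Hence the barycenter is within $(C/L)^L\le Ce^{-L}$ of $\mu^\theta$, and we conclude with (a).

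(ii) On the same cubes, take as references the mixtures $\mu^{\theta_a}$ at the $L^p$ tensor Chebyshev nodes. They are admissible. Take the Lagrange polynomials as weights. The Lebesgue constant is at most $(C\log L)^p$, so that by~\eqref{eq:taylor} the centers are again reproduced within $(C/L)^L$.

(iii) Cover $\Theta$ by a fixed number of cubes of half-side $\tau_0$. For each cube, take $\mu^{\theta_0}$ and the $3(M+K)$ admissible mixtures for which exactly one coordinate of one of the vectors $e_k$, $u_i$ equals $\epsilon_0\sigma^2$, all the others being zero. Then $\mu^\theta$ is exactly an extended barycenter of these references, and $\sum_a|t_a|\le CK\sigma^{-2}\le CL^{5s}$.
\end{proof}

\subsection{Role of the background}

\begin{remark}
The background is only used to ensure that $f_\theta\ge c(1+|x|)^{-8}$. Suppose that all the $\rho_\theta$ are positive on a closed ball, as holds on every ball for ground states with $N\le2$. Then $b$ may be multiplied by a Gevrey cutoff vanishing on that ball, and renormalized. Inside the ball, the barycenters then approximate $(1-\eta)\rho_\theta$ itself. We do not prove that the background can be dropped globally for such states.
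\end{remark}

For general states it cannot be dropped, because positive mixtures resolve curved nodes slowly. The next result applies for instance to the $2s\sigma_g$ state of $\mathrm H_2^+$, whose nodal set is a prolate spheroid.

\begin{proposition}\label{prop:node}
Suppose that $c\,\dist(x,\mathcal S)^2\le\rho(x)\le C\dist(x,\mathcal S)^2$ near an ellipsoid $\mathcal S$. Then every mixture $\mu$ of $K$ gaussians, isotropic or not, satisfies $\|\rho-\mu\|_{L^2}\ge c'K^{-6}$.
\end{proposition}

\begin{proof}
After an affine change of variables, $\mathcal S$ is the unit sphere. Let $r=c_0/K$ with $c_0$ small. Choose $K+1$ unit vectors $u_j$ at mutual distances at least $10\sqrt r$, and let $B_j=B((1+2r)u_j,r)$. A segment joining two of these balls has its midpoint inside the sphere, and so crosses it.

We may assume that $\|\rho-\mu\|_{L^2}$ is less than a small multiple of $r^{7/2}$. Then $\mu\ge cr^2/2$ on half of each $B_j$. Consider the $K$ convex sets where the individual terms of $\mu$ are at least $cr^2/(2K)$. For each $j$, one of them fills a fraction $1/(2K)$ of $B_j$. It then contains a ball of radius $c''r/K$ inside $B_j$, since the volume of a convex body is at most its inradius times its surface area.

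One of the convex sets serves two values of $j$. It therefore contains a ball of radius $c''r/K$ centered on $\mathcal S$. After decreasing $c''$, we have $\mu-\rho\ge cr^2/(4K)$ on this ball. The error is thus at least a constant times $r^2K^{-1}(r/K)^{3/2}$, which is of order $K^{-6}$.
\end{proof}

\section{Comparison with linear and Wasserstein widths}\label{sec:widths}

The Kolmogorov width of a subset $\mathcal F$ of a Hilbert space is
\[
d_n(\mathcal F)=\inf_{\dim V\le n}\ \sup_{u\in\mathcal F}\ \dist(u,V).
\]
Both of our lower bounds use a perturbed form of a classical argument, see for instance~\cite{GU}.

\begin{lemma}\label{lem:width}
Let $u_1,\dots,u_{2n}\in\mathcal F$, and let $e_1,\dots,e_{2n}$ be orthonormal. If $|\langle u_i,e_i\rangle|\ge a$ and $\sum_{j\ne i}|\langle u_i,e_j\rangle|^2\le a^2/4$ for every $i$, then $d_n(\mathcal F)\ge a/5$.
\end{lemma}

\begin{proof}
Let $V'$ be the orthogonal projection of $V$ onto the span of the $e_j$. Since $\sum_i\dist(e_i,V')^2\ge n$, some $i$ satisfies $\dist(e_i,V')\ge1/\sqrt2$. Projecting $u_i$, we get $\dist(u_i,V)\ge a/\sqrt2-a/2$.
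\end{proof}

As $|y|$ is not a polynomial, for each $m\ge3$ there is a function $\phi_m\in C_c^\infty(B(0,1))$, normalized in $L^2$ and orthogonal to the polynomials of degree less than $m$, such that $\int|y|\phi_m(y)\,dy\ne0$.

\subsection{Linear case}

Let $q$ be the largest rank of $DR_k(\theta)$ over all $k$ and $\theta$. We assume that some nucleus moves, so that $q\in\{1,2,3\}$.

\begin{theorem}\label{thm:linear}
Suppose that $\rho_\theta(R_k(\theta))$ is not identically zero for some nucleus $k$ attaining the rank $q$. Then, in $L^2(\R^3)$,
\[
c\,n^{-5/(2q)}\le d_n\big(\{\rho_\theta:\theta\in\Theta\}\big)\le C\,n^{-5/(2q)}\qquad\text{for all }n\ge1 .
\]
\end{theorem}

Adding $b$ to a subspace raises its dimension by at most one. The same bounds therefore hold for the family $(f_\theta)$ of Theorem~\ref{thm:main}.

\begin{proof}
\emph{Lower bound.} By analyticity, there is an interior parameter where $DR_k$ has rank $q$ and $\rho_\theta(R_k(\theta))>0$. In a small fixed neighborhood of it, choose $\theta_1,\dots,\theta_{2n}$ such that the points $y_i=R_k(\theta_i)$ are $\ell$-separated, with $\ell=cn^{-1/q}$. Let $h=\kappa\ell$, with $\kappa<1/2$, and let $e_i=h^{-3/2}\phi_3((\cdot-y_i)/h)$. These functions are orthonormal. By~\eqref{eq:cusp}, $|\langle\rho_{\theta_i},e_i\rangle|\ge ch^{5/2}$ for small $\kappa$. By~\eqref{eq:global} with $|\alpha|=3$,
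\[
\sum_{j\ne i}|\langle\rho_{\theta_i},e_j\rangle|^2\le Ch^9\sum_{j\ne i}|y_i-y_j|^{-4}\le Ch^9\ell^{-4}=C\kappa^4h^5 .
\]
For a small fixed $\kappa$, Lemma~\ref{lem:width} gives the claim.

\emph{Upper bound.} The set $\Gamma=\bigcup_kR_k(\Theta)$ is compact and subanalytic, of dimension $q$. By the uniformization theorem~\cite{BM}, it is covered by $Cr^{-q}$ balls of radius $r$, for every $r\le1$.

Let $h$ be small. Start from a cube centered at the origin, whose side is $h$ times a power of two and is of order $\log(1/h)$. We take it large enough for the $L^2$ norm of $\rho_\theta$ outside it to be at most $h^{5/2}$. Subdivide a dyadic cube of side $r>h$ whenever its distance to $\Gamma$ is less than $r/\kappa$, where $\kappa$ is a small constant. The final partition has at most $C\max(r^{-q},1)$ cubes of side $r=2^jh$. On each of them we use the polynomials of degree less than $3+j$. The resulting space has dimension at most
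\[
C\sum_{0\le j\le C\log(1/h)}(3+j)^3\max\big((2^jh)^{-q},1\big)\le Ch^{-q}.
\]
On a cube with $j\ge1$ we have $r\le\kappa d_\theta$. For small $\kappa$, estimate~\eqref{eq:global} bounds the Taylor remainder by
\[
Cd_\theta\,(Cr/d_\theta)^{3+j}\le Cr^3d_\theta^{-2}\,8^{-j}=Ch^3d_\theta^{-2}.
\]
On a cube of side $h$ the same bound holds if $d_\theta\ge h/\kappa$ throughout the cube. Otherwise the Lipschitz bound gives an error $Ch$. The error is thus at most $Ch^3(h+d_\theta)^{-2}$ on every cube, and the $L^2$ norm of this function is at most $Ch^{5/2}$.
\end{proof}

\subsection{Wasserstein case}

Tangent-space methods such as those of~\cite{ELMV} apply a linear reduction to the optimal transport maps from a fixed measure. Let $\gamma=G_1$, and let $T_\theta$ be the Brenier map from $\gamma$ to $f_\theta$. Here we also allow $\eta=0$ in~\eqref{eq:f}, provided that the $\rho_\theta$ are positive everywhere.

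The Brenier map between two positive continuous densities on $\R^3$ is a homeomorphism of $\R^3$~\cite{CF}. By the stability of optimal plans and the convexity of the potentials, $T_\theta$ and $T_\theta^{-1}$ depend continuously on $\theta$, locally uniformly. The point
\[
y_k(\theta)=T_\theta^{-1}(R_k(\theta)),
\]
which is sent to the $k$th nucleus, is therefore a continuous function of $\theta$.

\begin{theorem}\label{thm:tangent}
Suppose that, for some $k$, the function $y_k$ is not constant and $\rho_\theta(R_k(\theta))>0$ on $\Theta$. Then, for every $\epsilon>0$, the width in $L^2(\gamma;\R^3)$ satisfies
\[
d_n\big(\{T_\theta:\theta\in\Theta\}\big)\ge c_\epsilon\,n^{-7/2-\epsilon}.
\]
\end{theorem}

\begin{proof}
By compactness, the potentials have a common modulus of strict convexity on each ball. We apply Caffarelli's interior estimates~\cite{Caf,Figalli} to
\begin{equation}\label{eq:MA}
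\det DT_\theta=\gamma/(f_\theta\circ T_\theta).
\end{equation}
They first bound $T_\theta$ in a H\"older space, and then in $C^1$. The right-hand side is then Lipschitz. It follows that, locally and uniformly in $\theta$, the map $T_\theta$ is bounded in $C^{1,3/4}$ and $DT_\theta\ge cI$.

Let $x$ be at a small distance $r$ from the set $\{y_1(\theta),\dots,y_M(\theta)\}$. Then $T_\theta(x)$ is at a distance of order $r$ from the nuclei. Rescale both the source and the target by $r$. By~\eqref{eq:global}, the rescaled densities in~\eqref{eq:MA} have uniformly bounded derivatives of each order. Schauder estimates give
\begin{equation}\label{eq:schauder}
|\partial^\alpha T_\theta(x)|\le C_\alpha r^{1-|\alpha|},\qquad|\alpha|\ge1 .
\end{equation}

Choose a small parameter cube on which $y_k$ is not constant, and whose image under $y_k$ stays away from its images under the other $y_l$. This image is connected. It thus contains $2n$ points $x_i=y_k(\theta_i)$ which are $\ell$-separated, with $\ell=c/n$. Let $A_i=DT_{\theta_i}(x_i)$ and $\xi=A_i(x-x_i)$. We have
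\[
T_{\theta_i}(x)=R_k(\theta_i)+\xi+O(|\xi|^{7/4}),\qquad DT_{\theta_i}(x)=A_i+O(|\xi|^{3/4}).
\]
Taking the logarithm of~\eqref{eq:MA} and using~\eqref{eq:cusp}, we get
\[
\dive(A_i^{-1}T_{\theta_i})(x)=(\text{an affine function of }\xi)+\kappa_i|\xi|+O(|\xi|^{3/2}),
\]
where $\kappa_i$ is the value of $2Z_k(1-\eta)\rho_{\theta_i}/f_{\theta_i}$ at the nucleus. In particular $\kappa_i\ge c$.

Let $h=\ell^{1+\epsilon'}$ with $\epsilon'=2\epsilon/7$. The vector field $A_i^{-1}\nabla_x[\phi_m(\xi/h)]$ has a norm of order $h^{1/2}$ in $L^2(dx)$. Let $e_i$ be its normalization. For large $n$, the $e_i$ have disjoint supports in a fixed ball $B$. An integration by parts gives $|\langle T_{\theta_i},e_i\rangle|\ge ch^{7/2}$. By~\eqref{eq:schauder} and the vanishing moments,
\[
\sum_{j\ne i}|\langle T_{\theta_i},e_j\rangle|^2\le Cn\,(h/\ell)^{2m}=Cn\,\ell^{2m\epsilon'},
\]
which is $o(h^7)$ once $m$ is fixed large enough. We conclude with Lemma~\ref{lem:width} in $L^2(B;\R^3)$, since $\gamma$ is bounded below on $B$.
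\end{proof}

This theorem concerns linear spaces of transport maps. It gives no lower bound for exact $W_2$ barycenters of arbitrary references.

\subsection{Example: stretching the hydrogen molecule}

Consider the ground state of $\mathrm H_2^+$ or $\mathrm H_2$, with nuclei at $\pm\frac D2e$ for a unit vector $e$. For every $D\ge0$ the ground level is isolated, by Zhislin's theorem, and its spatial wavefunction is unique and positive. Assumption~\ref{as} thus holds on any interval $[D_0,D_1]\subset(0,\infty)$, with $p=q=1$, and the density is positive at the nuclei.

The density is even, so that $T_D(0)=0$. Since $T_D$ is a bijection, $y_1(D)\ne0$ for $D>0$. By~\eqref{eq:cont}, the density converges as $D\to0$ to that of the united atom, which is positive and continuous. Hence $T_D^{-1}\to T_0^{-1}$ locally uniformly, and $y_1(D)\to0$. For any $D_1$ and any small enough $D_0$, the function $y_1$ is therefore not constant on $[D_0,D_1]$, and all three theorems apply:
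\begin{center}
\begin{tabular}{ll}
linear spaces of densities&error of exact order $n^{-5/2}$;\\
linear spaces of optimal transport maps&error at least $c_\epsilon n^{-7/2-\epsilon}$;\\
mixture barycenters with nonnegative weights&error $O(\exp(-n^a))$ for every $a<1/2$.
\end{tabular}
\end{center}

\end{document}
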